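# Generating functions algorithm below the partitioning bound for power indices in multiple weighted voting games

Claude

*Autonomous unpublished manuscript*

**Pessimistic computational complexity $O^*(2^{0.495n})$, randomized**

**Up to $\gamma n$ voting rules with arbitrary rational weights, for a small constant $\gamma>0$**

**Abstract:**

In a multiple weighted voting game a coalition must reach the quota in each of $m$ weighted rules. We prove that there is an absolute constant $\gamma>0$ such that, for $n$ players and $m\le\gamma n$ rules, the Banzhaf and Shapley–Shubik indices of all players can be computed exactly in time $O^*(2^{0.495n})$. The algorithm is randomized and errs with probability at most $2^{-n}$. More generally, it counts the 0-1 solutions of any system of at most $\gamma n$ rational linear inequalities. For linearly many inequalities, the earlier bounds known to us exceed $2^{n/2}$ even for deciding whether a solution exists. The proof rests on two facts. The slacks of $m\le n$ inequalities have only $(2n/m)^{O(m)}$ joint orders of magnitude. Exact counts can be recovered from approximate values of a generating function at random roots of unity.

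## 1 Introduction

Many voting bodies apply several weighted rules at once, for example one based on population and one on the number of member states. A power index measures how often a player can change the outcome. Computing it requires counting the 0-1 solutions of a system of linear inequalities.

For one rule, Meglicki [1] computed all Banzhaf indices in time $O(n2^{n/2})$ by building a generating function for each half of the players. He asked whether this bound can be lowered. He also doubted that partitioning could be used for multiple rules, and asked whether $O(n2^n)$ can be improved in that case.

We treat both questions with one randomized algorithm. Its time is exponentially smaller than the one-rule bound $2^{n/2}$, even when the number of rules is a small constant fraction of the number of players.

## 2 Preliminaries

We identify a coalition with its indicator vector $x\in\{0,1\}^n$.

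**Def. 1** A *multiple weighted voting game* consists of nonnegative weight vectors $w_1,\dots,w_m\in\mathbb Q^n$ and quotas $q_1,\dots,q_m$. A coalition $x$ is *winning* if $w_l\cdot x\ge q_l$ for all $l$. We assume that the full coalition wins and the empty one loses.

**Defs 2** Player $p$ is *critical* in a winning coalition if it loses without $p$. Let $\eta_{p,k}$ count such coalitions of size $k$, and let $\eta_p=\sum_k\eta_{p,k}$. The *Banzhaf* and *Shapley–Shubik* indices of $p$ are

$$\frac{\eta_p}{\sum_i\eta_i}\qquad\text{and}\qquad\sum_{k=1}^n\frac{(k-1)!\,(n-k)!}{n!}\,\eta_{p,k}.\tag{1}$$

**Defs 3** Write $\mathbf e(\theta)=\exp(2\pi\mathrm i\theta)$ and $a^x=\prod_i a_i^{x_i}$. A *phase vector* is a random $a\in\mathbb C^n$ whose coordinates are independent uniform $K$-th roots of unity. Any given $K$ with $n\le K\le2^{3n}$ is allowed.

**Defs 4** The symbol $O^*$ hides a polynomial in the input length. The symbol $O^\#$ hides a factor $n^{O(1)}(2n/m)^{O(m)}$ with absolute constants.

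In Sections 6–8 we assume that $1\le m\le\gamma n$ and that $n$ is large. For any $\delta>0$, a given $O^\#(1)$ factor is below $2^{\delta n}$ once $\gamma$ is small enough. We use this finitely many times, which determines $\gamma$. We also fix

$$\kappa=0.5092,\qquad\rho=0.0102,\qquad\varepsilon=0.0001,\qquad R=40.$$

Logarithms are binary, and $H$ is the binary entropy function. Complex numbers in the algorithm have magnitude $2^{O(n)}$. We store them with polynomially many bits, which makes rounding errors negligible.

## 3 Problem

Given affine functions $L_1,\dots,L_m$ with integer coefficients of either sign, we want the size of

$$\mathcal W=\{x\in\{0,1\}^n:L_l(x)\ge1\text{ for all }l\}.\tag{2}$$

For an integer rule, take $L_l(x)=w_l\cdot x-q_l+1$. We first assume that the coefficients have $O(n^3)$ bits. Section 10 removes this assumption. By adding unused variables we may assume that $32$ divides $n$.

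## 4 Known solutions

For one rule, generating functions go back to Mann and Shapley [2]. Kakimura and Terai [3] obtain all Banzhaf indices in $O(n+q\log q)$ arithmetic operations for an integer quota $q$. Klinz and Woeginger [4] adapted the partitioning method of Horowitz and Sahni [5] to power indices. Meglicki [1] combined partitioning with generating functions.

For $m$ inequalities, Impagliazzo, Paturi and Schneider [6] decide feasibility in time $O^*\big(2^{n/2}\binom{n/2+m}{m}\big)$. Impagliazzo, Lovett, Paturi and Schneider [7] beat $2^n$ exponentially for $m=cn$ and every constant $c$. Chan's dominance algorithm [8] gives time $2^{n-n/O(\log c)}$ for $c\ge2$. Thus partitioning does apply to multiple rules, but these bounds are exponentially larger than $2^{n/2}$ for linear $m$.

The decision version of Subset Sum has recently been solved below $2^{n/2}$. OpenAI [9] gives randomized time $O(2^{0.49n})$. Li and Ye [10] obtain a smaller saving, and [11] gives a deterministic saving. One inequality can be replaced by polynomially many alternative equations [12], so $m$ inequalities cost a factor $n^{O(m)}$. This route beats $2^{n/2}$ only for $m=O(n/\log n)$. The cited theorems also concern finding a solution, whereas power indices require counting.

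## 5 Outline of the solution

The *generating function of winning coalitions* is

$$\mathcal F(a)=\sum_{x\in\mathcal W}a^x.$$

We need $\mathcal F(1,\dots,1)$. The computation has three parts.

1. We cover $\mathcal W$ by smooth *windows*, each fixing the order of magnitude of every slack $L_l(x)$. There are $n^{\Theta(m)}$ possible windows. We prove that only $(2n/m)^{O(m)}$ contain a coalition.
2. We estimate the generating function of each window at a phase vector. If blocks of players have few distinct rounded weights, the algorithm of [1] is fast enough. Otherwise we sum modulo a random prime and subtract the unwanted coalitions. Random phases make most Fourier terms of the modular sum small enough to sample.
3. We turn these estimates into exact values of $\mathcal F$ over finite fields and interpolate back to $(1,\dots,1)$.

Several tools are borrowed. Coverings by dyadic boxes appear in [13]. Our bound on windows uses Bentley's median splitting [14]; a related fact for one linear form is Goemans's lemma, see [15]. Fourier evaluation of subset sums is classical, see [16], and subtracting modular false positives is familiar from 3SUM algorithms. We also use locality-sensitive hashing [17], the representation technique [18], the distinction between few and many subset sums [19], and Lipton's interpolation along a random line [20]. We know [9] only through its abstract, so the subroutines in part 2 may overlap with its methods.

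## 6 Technical problem

**Input:**

- Two lists $y_1,\dots,y_S$ and $y'_1,\dots,y'_S$ in $\mathbb Q^n$, where $S\le2^{\kappa n/2+1}$. The numerators and a common denominator have $n^{O(1)}$ bits.
- Coefficients $b_{rs}$, computable in polynomial time, with $|b_{rs}|\le2^{-\kappa n}$.
- A phase vector $a$, independent of the other data.

**Problem:** Estimate

$$Y=\sum_{r,s}b_{rs}F_{rs},\qquad F_{rs}=\prod_{i=1}^n\big(1+a_i\,\mathbf e(y_{ri}+y'_{si})\big).\tag{3}$$

**Theorem 1** In expected time $O^*(2^{0.4949n})$ one can estimate $Y$ within $2^{-2\varepsilon n}$, with failure probability $O(2^{-2\varepsilon n})$. Here $O^*$ hides a polynomial in $n$. The expectation and probability include the choice of $a$.

**Proof** Write $a_i=\mathbf e(\alpha_i)$. For a pair $(r,s)$ define $u_i\in[-1,1)$ by

$$u_i/2\equiv\alpha_i+y_{ri}+y'_{si}\pmod1.$$

Then $|F_{rs}|^2=\prod_i(2+2\cos\pi u_i)$. Put $\bar u=\frac1n\sum_i u_i^4$. Call the pair *heavy* if $\bar u\le0.1492$, and *light* otherwise.

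For a fixed pair, the $u_i$ are independent and uniform on $K\ge n$ equally spaced points. The mean of a fixed Lipschitz function on these points differs from its continuous mean by $O(1/n)$. In the products below, replacing discrete means by integrals therefore costs a constant factor.

We use two numerical bounds:

$$\int_0^1(2+2\cos\pi u)e^{5u^4}du<2.97,\qquad\int_0^1e^{-0.2425u^4}du<0.954593.\tag{4}$$

The second follows from the first five terms of its alternating series. The first integral equals $\sum_{j\ge0}5^jM_{4j}/j!$, where

$$M_k=\int_0^1(2+2\cos\pi u)u^k\,du=2\sum_{i\ge1}\frac{(-1)^{i+1}\pi^{2i}k!}{(k+2i+1)!}.$$

Its terms for $j=0,\dots,8$ are at most

$$2,\ 0.4110,\ 0.2342,\ 0.1454,\ 0.0864,\ 0.0476,\ 0.0242,\ 0.0113,\ 0.0049.$$

The remainder is below $0.004$, since $M_k<0.00036$ for $k\ge36$.

*Light pairs.* The indicator of a light pair is at most $\exp(5\sum_i u_i^4-0.746n)$. By (4),

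$$\mathbb E_a\big[|F_{rs}|^2\mathbf 1_{\rm light}\big]=O\big((2.97e^{-0.746})^n\big)=O(2^{0.4943n}).$$

Sample $\lceil2^{0.4949n}\rceil$ independent uniform pairs and average $S^2b_{rs}F_{rs}\mathbf 1_{\rm light}$. For every $a$, this is an unbiased estimate of the light part of $Y$. Since $S^2|b_{rs}|\le4$, its mean square error, averaged over $a$, is $O(2^{-6\varepsilon n})$. Markov's inequality gives the required accuracy.

*Heavy pairs.* We list all of them. One *test* chooses a uniform coordinate $i$ and four independent uniform cut points on $\mathbb R/\mathbb Z$. It colours the resulting arcs alternately black and white. A pair passes if the points

$$\alpha_i+y_{ri}\qquad\text{and}\qquad\tfrac12-y'_{si}$$

have different colours. All such points lie on a common rational grid, so it suffices to choose cuts among the midpoints of that grid.

One arc between the two points has length $(1+u_i)/2$. It contains an odd number of cuts with probability $(1-u_i^4)/2$. Hence a pair passes one test with probability $(1-\bar u)/2$.

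A *round* consists of $\ell=\lfloor0.194n\rfloor$ independent tests. Sort each list by its colour strings and report all pairs with complementary strings. Up to polynomial factors, this costs $S$ plus the number of reported pairs.

A heavy pair is reported with probability at least $(0.8508/2)^\ell$. Run $\lceil2n(2/0.8508)^\ell\rceil$ rounds. Some heavy pair is missed with probability at most $S^2e^{-2n}$. Remove duplicates and light pairs, and add the remaining terms directly.

The total sorting cost has exponent

$$\kappa/2+0.194\log(2/0.8508)<0.4939.$$

To bound the number of reports, use $(1-\bar u)/2\le0.4\exp(-(\bar u-0.2)/0.8)$. By (4), their expected total number is

$$O^*\!\left(2^{\kappa n}\Big[(0.8/0.8508)^{0.194}\,e^{0.0485}\cdot0.954593\Big]^n\right).$$

The natural logarithm of the bracket is below $-0.011943+0.002030<-0.0143\ln2$. Since $\kappa-0.0143=0.4949$, the theorem follows. ∎

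## 7 Generating functions

We first bound the number of orders of magnitude that the slacks can have.

**Theorem 2** Let $L_1,\dots,L_m$ be real affine functions, with $1\le m\le n$. As $x$ ranges over the points of $\{0,1\}^n$ at which they are all positive, the vector

$$\big(\lfloor\log L_1(x)\rfloor,\dots,\lfloor\log L_m(x)\rfloor\big)\tag{5}$$

takes at most $(2n/m)^{O(m)}$ values.

**Proof** Put $k=\lceil n/m\rceil$, $V=\{1,\dots,k\}^n$ and $U=\{1,\dots,k+1\}^n$. Define

$$f(u)=(L_l(u))_l,\qquad g(v)=(L_l(v)-L_l(0))_l,\qquad\Omega=f(U)\cup g(V).$$

Fix an admissible $x$ and any $v\in V$, and let $u=v+x\in U$. Then $f_l(u)-g_l(v)=L_l(x)>0$.

Start with the set $\Omega$ and $l=1$. While $l\le m$, let $s$ be the lower median of the $l$-th coordinates in the current set, and do the following.

- If $f_l(u)$ and $g_l(v)$ are strictly on the same side of $s$, keep only the points strictly on that side and write 0.
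- Otherwise put $s_l=s$, write 1 and increase $l$.

Each 0 at least halves the current set, which always contains $f(u)$ and $g(v)$. The written word therefore ends with its $m$-th one and has at most $D=\lfloor\log|\Omega|\rfloor$ zeros. There are at most $\binom{m+D}{m}$ such words. Given the word, either $u$ alone or $v$ alone suffices to replay the process and recover every $s_l$.

We have

$$L_l(x)=\big(f_l(u)-s_l\big)+\big(s_l-g_l(v)\big),$$

with both summands nonnegative. Record which one is larger, breaking ties in a fixed way. The number $\lfloor\log L_l(x)\rfloor$ exceeds the rounded-down logarithm of that summand by 0 or 1. Record this bit too. Call the word together with these $2m$ bits the *label* of $(x,v)$. There are at most $\Lambda=4^m\binom{m+D}{m}$ labels.

For a fixed label, the coordinates of (5) split into two parts. One part is a function of $u$, and the other is a function of $v$.

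For every $x$, some label occurs for at least $k^n/\Lambda$ choices of $v$. For that label, the first part of (5) has at least $k^n/\Lambda$ preimages in $U$, and the second has at least that many in $V$. At most $\Lambda(1+1/k)^n$ first parts and $\Lambda$ second parts have so many preimages.

Summing over labels, (5) takes at most $\Lambda^3(1+1/k)^n\le\Lambda^3e^m$ values. Finally, $D\le1+nk$ gives $\Lambda=(2n/m)^{O(m)}$. ∎

The form of this bound is optimal. Disjoint groups of players with weights $1,2,4,\dots$ give $\lfloor n/m\rfloor^m$ different vectors.

Next we define the windows. Let $\sigma(y)=0$ for $y\le1/2$, let $\sigma(y)=1$ for $y\ge1$, and in between put

$$\sigma(y)=\left(1+\exp\Big(\frac1{2y-1}-\frac1{2-2y}\Big)\right)^{-1}.$$

The function $\varphi(y)=\sigma(y)-\sigma(y/2)$ takes values in $[0,1]$ and vanishes outside $(1/2,2)$. Also $\varphi(1)=1$. For every integer $y\le2^J$, telescoping gives

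$$\sum_{j=0}^J\varphi(y/2^j)=\mathbf 1_{y\ge1}.\tag{6}$$

This is a standard Gevrey cutoff. Cauchy's estimate, on discs of radius proportional to the distance from the endpoints, gives $\|\varphi^{(k)}\|_\infty\le C^{k+1}k!^2$. Integration by parts then gives

$$|\widehat\varphi(\xi)|\le Ce^{-c\sqrt{|\xi|}},\qquad\text{where }\widehat\varphi(\xi)=\int\varphi(y)\mathbf e(-\xi y)\,dy,\tag{7}$$

for absolute constants $C,c>0$. By (7) and Poisson summation, the trapezoid rule computes $\widehat\varphi(\xi)$ to polynomially many bits in polynomial time when $|\xi|\le n^{O(1)}$.

Put $\Phi(y)=\prod_{l=1}^m\varphi(y_l)$. For an $m\times n$ matrix $B$ with columns $B_i$, and a vector $t$, the *generating function of the window* is

$$X(a)=\sum_{x\in\{0,1\}^n}a^x\,\Phi(Bx-t).\tag{8}$$

**Theorem 3** Let the entries of $B$ and $t$ be dyadic rationals with $O(n^3)$ bits, and let $a$ be an independent phase vector. In expected time $O^\#(2^{0.49495n})$ one can estimate $X(a)$ within $2^{-\varepsilon n}$, with failure probability at most $2^{-\varepsilon n}$. The expectation and probability include the choice of $a$.

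**Proof** For $\omega\in[0,2)^m$, Poisson summation gives

$$\sum_{z\in\mathbb Z^m}\Phi(y-Rz)\,\mathbf e(\omega\cdot z)
=R^{-m}\sum_{g\in\mathbb Z^m}\widehat\Phi\Big(\frac{g+\omega}R\Big)\,\mathbf e\Big(\frac{(g+\omega)\cdot y}R\Big).\tag{9}$$

We truncate the right side to

$$G=\Big\{g\in\mathbb Z^m:\sum_l\big\lceil\sqrt{|g_l|}\big\rceil\le C_1n\Big\}.$$

By (7), the omitted terms sum in absolute value to at most $C_2^me^{-c_2C_1n}$, where $C_2,c_2>0$ do not depend on $C_1$. Choose the constant $C_1$ to make this at most $2^{-2n}$. Summed over all coalitions, the truncation error is then at most $2^{-n}$. Moreover,

$$|G|\le e^{C_1m}\Big(\sum_{j\in\mathbb Z}e^{-(m/n)\sqrt{|j|}}\Big)^m=O^\#(1).$$

Call $c(v)=\lfloor Bv\rfloor\in\mathbb Z^m$ the *cell* of a coalition $v$. Divide the players into 32 blocks of size $d=n/32$. By enumeration, count the distinct cells of the subsets of each block.

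**Case 1: every block has at most $2^{(1-\rho)d}$ cells.**

Let $x^{(j)}$ be the part of $x$ in block $j$, and put $z(x)=\sum_jc(x^{(j)})-\lfloor t\rfloor$. If $\Phi(Bx-t)\ne0$, then $z(x)\in\{-31,\dots,2\}^m$. Conversely, this condition on $z(x)$ implies $Bx-t\in(-32,34)^m$. On that box, the left side of (9) with $\omega=0$ equals $\Phi$.

It therefore suffices, for each $g\in G$, to sum $\tilde a^x$ over these $x$, where $\tilde a_i=a_i\mathbf e(g\cdot B_i/R)$. This is a sum of $34^m$ coefficients of the Laurent polynomial

$$\prod_{j=1}^{32}\ \sum_{v\subseteq\text{block }j}\tilde a^v\,T^{c(v)},\qquad T=(T_1,\dots,T_m).$$

As in [1], collect equal monomials in each factor and expand the first and last 16 factors separately. Each half has at most $2^{(1-\rho)n/2}=2^{0.4949n}$ terms. Sorting and matching the halves gives each required coefficient. The time is $O^\#(2^{0.4949n})$.

**Case 2: some block $M$ has more than $2^{(1-\rho)d}$ cells.**

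Let $N=\lceil4(\sum_{l,i}|B_{li}|+\sum_l|t_l|+2)\rceil$ and $h=(1,N,\dots,N^{m-1})$. Then $h\cdot z\ne0$ for every nonzero integer vector with $\|z\|_\infty<N$.

Choose a uniform random prime $Q\in[2^{\kappa n},2^{\kappa n+1}]$. A fixed nonzero integer with polynomially many bits is divisible by $Q$ with probability $O^*(2^{-\kappa n})$. Define

$$\widetilde X=\sum_xa^x\sum_{z\in\mathbb Z^m:\ Q\mid h\cdot z}\Phi(Bx-t-Rz).\tag{10}$$

Call $x$ an *alias* if $\|Bx-t-Rz\|_\infty\le2$ for some $z\ne0$ with $Q\mid h\cdot z$. This $z$ is unique and satisfies $h\cdot z\ne0$. Only aliases contribute to $\widetilde X-X(a)$. We estimate $\widetilde X$, list the aliases and subtract their contributions.

*Estimating $\widetilde X$.* Average (9) over $\omega\equiv jh/Q\pmod{\mathbb Z^m}$ for $0\le j<Q$. This imposes the condition $Q\mid h\cdot z$. Put $S=\lceil\sqrt Q\rceil$ and write $j=r+Ss$ with $0\le r,s<S$. Using coordinatewise fractional parts, set

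$$\xi_{grs}=\frac{g+\{rh/Q\}+\{Ssh/Q\}}R.$$

Up to the truncation error,

$$\widetilde X=\sum_{g\in G}\ \sum_{r+Ss<Q}\frac{\widehat\Phi(\xi_{grs})\,\mathbf e(-\xi_{grs}\cdot t)}{QR^m}\prod_{i=1}^n\big(1+a_i\mathbf e(\xi_{grs}\cdot B_i)\big).$$

For fixed $g$, the phase $\xi_{grs}\cdot B_i$ is a function of $r$ plus a function of $s$. Since $|\widehat\Phi|\le R^m$, the inner sum is an instance of the technical problem, with zero coefficients for $r+Ss\ge Q$. Apply Theorem 1 to each $g$. The total error and the failure probability are both $O^\#(2^{-2\varepsilon n})$.

*Listing the aliases.* It suffices to list those with $|x\cap M|\le d/2$. The others are obtained by complementing $x$ and replacing $t$ with $B\mathbf 1-t$.

Put $\iota(v)=h\cdot c(v)$. Except with probability $O^*(4^d2^{-\kappa n})$, distinct cells of subsets of $M$ have distinct values of $\iota$ modulo $Q$.

Consider all sizes $s_1,s_2\ge0$ with $s=s_1+s_2\le d/2$. Put

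$$D=\left\lceil\frac{2^{s-\rho d}}{16^m(d+1)}\right\rceil,\qquad\Pi=2^{n-d}\binom d{s_1}\binom d{s_2}.$$

Skip these sizes if either binomial coefficient is below $D$. Otherwise partition the players outside $M$ into $A$ and $A'$ so that $2^{|A|}\binom d{s_1}$ and $2^{|A'|}\binom d{s_2}$ are both $O(\sqrt\Pi)$.

For every $\delta\in\{-5,\dots,2\}^m$, repeat the following $3n$ times.

**Algorithm 1**

1. Choose uniform $\lambda,\mu\in\mathbb Z_Q$. Call an integer $k$ *selected* if $(\lambda k+\mu)\bmod Q<\lceil Q/D\rceil$.
2. List all $(u,v)$ with $u\subseteq A$, $v\subseteq M$ and $|v|=s_1$ whose key $\iota(u)+\iota(v)$ is selected.
3. List all $(u',v')$ with $u'\subseteq A'$, $v'\subseteq M$ and $|v'|=s_2$ whose key $h\cdot(\lfloor t\rfloor+\delta)-\iota(u')-\iota(v')$ is selected.
4. Enumerate pairs from the two lists whose keys are congruent modulo $Q$ but unequal as integers. If $v\cap v'=\emptyset$ and $u\cup v\cup v'\cup u'$ is an alias, store it.

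At the end, remove duplicate coalitions.

*Correctness.* Fix an alias $x$ with vector $z$ and $|x\cap M|=s\le d/2$. Every subset of $M$ is the union of a subset of $x\cap M$ and a subset of $M\setminus x$. The cell of such a union differs from the sum of the two cells by an element of $\{0,1\}^m$. Hence the subsets of $x\cap M$ have at least $2^{s-\rho d-m}$ distinct cells.

Choose one subset $v$ for each cell. At least a fraction $1/(d+1)$ of them have a common size $s_1$. This fixes $s_2$, $A$ and $A'$. For each of these $v$, put $v'=(x\cap M)\setminus v$. Then

$$c(x\cap A)+c(v)+c(v')+c(x\cap A')-\lfloor t\rfloor-Rz\in\{-5,\dots,2\}^m.$$

There are $8^m$ possible values, so at least $D$ choices of $v$ give the same value $\delta$. For each of them, the two keys differ by $R\,h\cdot z$, a nonzero multiple of $Q$.

These $D$ left keys are distinct modulo $Q$. They are selected pairwise independently, each with probability at least $1/D$. By the second moment inequality, at least one is selected with probability at least $1/2$. Its right key is then selected too, and $x$ is found. After $3n$ repetitions, the probability of missing any alias is at most $2^{-2n}$.

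*Algorithm complexity.* Sort the subsets $v$ by $\lambda\iota(v)\bmod Q$. For a fixed $u$, the selected subsets form a cyclic interval. Step 2 therefore costs $2^d+2^{|A|}$ plus its output size, up to polynomial factors. Its expected output size is $O(\sqrt\Pi/D)$. Also $2^{|A|}=O(\sqrt\Pi/D)$, since $\binom d{s_1}\ge D$. Step 3 is symmetric.

In step 4, sort by residue and then by integer key. Equal keys form a block that is skipped without enumeration. There are $\Pi$ possible pairs. A pair with unequal keys has congruent keys with probability $O^*(2^{-\kappa n})$, and is then selected with probability at most $2/D$. The expected number enumerated is thus $O^*(\Pi2^{-\kappa n}/D)$.

Put $\theta=s/(2d)\le1/4$. Concavity of entropy gives $\Pi\le2^{n-d+2dH(\theta)}$. Furthermore, $1/D=O^\#(2^{(\rho-2\theta)d})$. Since $H(\theta)-2\theta\le\log(5/4)$, the lists have exponent at most

$$\frac12-\frac1{32}\Big(\frac12-\log\frac54-\rho\Big)<0.4948.$$

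The function $2H(\theta)-2\theta$ increases on $[0,1/4]$. So the enumerated pairs have exponent at most

$$1-\kappa+\frac1{32}\Big(2H(1/4)-\frac32+\rho\Big)<0.49495.$$

Algorithm 1 is run $O^\#(1)$ times, which proves the time bound. For small $\gamma$, the total error and failure probability are both at most $2^{-\varepsilon n}$. ∎

## 8 Main result

**Theorem 4** There is an absolute constant $\gamma>0$ with the following property. For $1\le m\le\gamma n$ and integer coefficients of $O(n^3)$ bits, a randomized algorithm computes $|\mathcal W|$ exactly with probability at least $1-2^{-n}$. Its running time is

$$O^\#(2^{0.49495n})\le O(2^{0.495n}).$$

**Proof** Choose $J=O(n^3)$ such that all $L_l(x)\le2^J$. For $k\le m$ and $\mathbf j\in\{0,\dots,J\}^k$, let

$$X_{\mathbf j}(a)=\sum_xa^x\prod_{l=1}^k\varphi\big(L_l(x)/2^{j_l}\big).$$

After adding constant factors $\varphi(1)=1$, this has the form (8).

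Call $\mathbf j$ *active* if $X_{\mathbf j}$ is a nonzero polynomial. Call it *strong* if, for some $x$, all $k$ factors are at least $1/2$. Prefixes of strong vectors are strong.

A nonzero factor requires $j_l-\lfloor\log L_l(x)\rfloor\in\{0,1\}$. By Theorem 2, there are therefore $O^\#(1)$ active vectors. In (6), at most two consecutive terms are nonzero, and for $y\ge1$ they sum to 1. Hence every active vector is within $\ell_\infty$ distance 1 of a strong one.

**Algorithm:**

**1. Find the windows.** Start with the empty vector. For $k=1,\dots,m$, extend each accepted vector of length $k-1$ in all $J+1$ ways. For each extension $\mathbf j$, estimate $X_{\mathbf j}$ by Theorem 3 at $n^3$ fresh phase vectors with $K=2^{3n}$. Accept it if some estimate has modulus greater than $2^{-\varepsilon n}$.

If all estimates are accurate, only active vectors are accepted. We show that strong vectors are accepted with high probability.

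For $z$ uniform on the unit circle, Jensen's formula gives

$$\mathbb E\log|b_0+b_1z|=\log\max(|b_0|,|b_1|).$$

Apply this one variable at a time. The mean logarithmic modulus of a multilinear polynomial on the torus is then at least the logarithmic modulus of each coefficient. For strong $\mathbf j$, we obtain $\mathbb E\log|X_{\mathbf j}|\ge-m$. Since $\log|X_{\mathbf j}|\le n$ everywhere on the torus,

$$\Pr\big[|X_{\mathbf j}|\ge2^{-m-1}\big]\ge\frac1{n+m+1}.$$

Rounding the coordinates to their nearest $K$-th roots gives a phase vector and changes the value by $O(n2^{-2n})$. For small $\gamma$ we have $2^{-m-2}>2\cdot2^{-\varepsilon n}$. Thus, apart from inaccurate estimates, a tested strong vector is rejected with probability $e^{-\Omega(n^2)}$.

Let $\mathcal J$ consist of the vectors in $\{0,\dots,J\}^m$ within distance 1 of an accepted vector. With high probability it has size $O^\#(1)$ and contains every active vector of length $m$. By (6),

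$$\mathcal F=\sum_{\mathbf j\in\mathcal J}X_{\mathbf j}.\tag{11}$$

We can now estimate $\mathcal F$ at a fresh phase vector, with error and failure probability $O^\#(2^{-\varepsilon n})$.

**2. Evaluate over a finite field.** Let $p\in[n^5,2n^5]$ be prime. Put $K=p-1$ and $\zeta=\mathbf e(1/K)$, and find a generator $g$ of $\mathbb F_p^*$.

Suppose we are given a uniform point of $(\mathbb F_p^*)^n$. Write it as $g^\nu=(g^{\nu_1},\dots,g^{\nu_n})$. For every unit $j$ modulo $K$, the vector $\zeta^{j\nu}$ is a phase vector. Estimate $\mathcal F$ at all these vectors using (11). For $0\le r<K$, consider

$$T_r=\sum_{j\in\mathbb Z_K^*}\zeta^{-jr}\mathcal F(\zeta^{j\nu}).\tag{12}$$

This is the trace of the algebraic integer $\zeta^{-r}\mathcal F(\zeta^\nu)$, so it is an integer. Our error in (12) is $O^\#(2^{-\varepsilon n})<1/2$. Rounding recovers $T_r$ exactly.

Orthogonality of characters gives $\sum_rT_r\zeta^r=K\mathcal F(\zeta^\nu)$. Since $g$ has order $K$, it is a root of the $K$-th cyclotomic polynomial modulo $p$. Thus $\zeta\mapsto g$ defines a ring homomorphism $\mathbb Z[\zeta]\to\mathbb F_p$. It yields

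$$\mathcal F(g^\nu)=-\sum_{r=0}^{K-1}T_rg^r\qquad\text{in }\mathbb F_p.\tag{13}$$

**3. Interpolate.** Choose uniform $b\in\mathbb F_p^n$ and consider the points $\mathbf 1+\tau b$ for $\tau=1,\dots,n+1$. Stop with failure if any coordinate is zero. This has probability at most $n(n+1)/p$.

Each point, conditioned on its own coordinates being nonzero, is uniform in $(\mathbb F_p^*)^n$. Step 2 therefore applies to each one. A union bound requires no independence between these points.

The polynomial $\tau\mapsto\mathcal F(\mathbf 1+\tau b)$ has degree at most $n$. Interpolation at $\tau=0$ gives $|\mathcal W|\bmod p$.

**4. Recover the count.** Perform steps 2 and 3 for $n$ distinct primes in $[n^5,2n^5]$. Their product exceeds $2^n$, so the Chinese remainder theorem determines $|\mathcal W|$.

**Complexity analysis:**

Until the first inaccurate estimate, the algorithm makes $O^\#(1)$ calls to Theorem 3. Their expected total time is $O^\#(2^{0.49495n})$, and the other work is $O^\#(1)$. The probability of any failure is $O^\#(2^{-\varepsilon n})+O(n^{-2})$.

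Stop the computation after 100 times the bound on its expected time. By Markov's inequality, it still gives the correct answer with probability at least $2/3$. A majority of $O(n)$ independent runs reduces the error probability to $2^{-n}$. Finally, choose $\gamma$ so that the total $O^\#$ factor is $O(2^{0.00005n})$. ∎

**Theorem 5** There is an absolute constant $\gamma>0$ such that, in a game with $n$ players and at most $\gamma n$ rules with rational weights and quotas, all Banzhaf and Shapley–Shubik indices can be computed exactly in randomized time $O^*(2^{0.495n})$, with error probability at most $2^{-n}$.

**Proof** Reduce the weights as in Section 10. Let $W^+_{p,k}$ and $W^-_{p,k}$ count the winning coalitions of size $k$ with and without player $p$. Each is an instance of (2) with $m+3$ inequalities. By monotonicity,

$$\eta_{p,k}=W^+_{p,k}-W^-_{p,k-1}.$$

Compute these $O(n^2)$ counts by Theorem 4, amplifying each to error $2^{-2n}$, and apply (1). Decreasing $\gamma$ absorbs the three extra inequalities. ∎

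## 9 Comparison with other algorithms

| Algorithm | Task | Rules | Time |
|---|---|---|---|
| Direct enumeration | exact indices | any | $O^*(2^n)$ |
| Power series [3] | exact Banzhaf indices, integer weights | 1 | $O(n+q\log q)$ operations |
| Generating functions partitioning [1] | exact Banzhaf indices | 1 | $O(n2^{n/2})$ operations |
| Partitioning with dominance [6] | feasibility | $m$ | $O^*\big(2^{n/2}\binom{n/2+m}{m}\big)$ |
| Dominance via orthogonal vectors [8] | feasibility | $cn$, constant $c\ge2$ | $2^{n-n/O(\log c)}$ |
| Subset Sum [9] with [12] | feasibility, randomized | $m$ | $O^*(2^{0.49n}n^{O(m)})$ |
| This paper | exact counts and indices, randomized | $m\le\gamma n$ | $O^*(2^{0.495n})$ |

*Table 1: Bounds for $n$ players. For feasibility alone with $m=o(n/\log n)$, the bound derived from [9] is better than ours.*

## 10 General case (rational weights and combined rules)

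We use the following theorem of Frank and Tardos [21]. Given $w\in\mathbb Q^r$ and a positive integer $N$, one can find in polynomial time a vector $\tilde w\in\mathbb Z^r$ with $\|\tilde w\|_\infty\le2^{4r^3}N^{r(r+2)}$ such that $w\cdot b$ and $\tilde w\cdot b$ have the same sign for all $b\in\mathbb Z^r$ with $\|b\|_1<N$.

Apply it to $(w_l,q_l)$ with $N=n+2$ and $b=(x,-1)$. Every rational inequality, strict or not, becomes an equivalent integer inequality with $O(n^3)$-bit coefficients. Thus Theorem 4 holds for arbitrary rational systems after polynomial preprocessing.

The rules may also be combined in other ways. Suppose that the decision is any Boolean function of their $m$ outcomes, given by its truth table. Each outcome pattern defines a system of $m$ inequalities. We count each accepted pattern separately, at an extra cost of $2^m=O^\#(1)$.

The same argument covers an acyclic system of $m$ committees, in which a committee may give weight to the decisions of earlier committees. Once all decisions are fixed, their consistency is a system of $m$ inequalities in the players' votes. Each coalition is consistent with exactly one pattern. In both settings, the winning coalitions can therefore be counted in randomized time $O^*(2^{0.495n})$ for $m\le\gamma n$, after decreasing $\gamma$. For monotone games, Theorem 5 follows as before.

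## 11 Further research, open problems and conclusion

With randomization, exact power indices can be computed exponentially faster than $2^{n/2}$ for up to $\gamma n$ rules. For one rule with integer weights, running our algorithm in parallel with that of [1] also retains the pseudopolynomial bound $O(nq)$.

The result has three limitations. The constant $\gamma$ is very small, and we have not computed it. The algorithm may use as much memory as time. Its answer is exact only with high probability.

Two questions seem most important. Can the same range of $m$ be handled deterministically below $2^{n/2}$? Is there a single $\delta>0$ such that, for every constant $c$, games with $cn$ rules can be solved in time $O^*(2^{(1-\delta)n})$?

## References

[1] B. Meglicki, Generating functions partitioning algorithm for computing power indices in weighted voting games, arXiv:1011.6543.

[2] I. Mann, L. S. Shapley, Values of large games VI: Evaluating the electoral college exactly, RAND, 1962.

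[3] N. Kakimura, Y. Terai, Computing power indices in weighted majority games with formal power series, arXiv:2511.14995.

[4] B. Klinz, G. J. Woeginger, Faster algorithms for computing power indices in weighted voting games, *Mathematical Social Sciences* 49, 2005.

[5] E. Horowitz, S. Sahni, Computing partitions with applications to the knapsack problem, *J. ACM* 21, 1974.

[6] R. Impagliazzo, R. Paturi, S. Schneider, A satisfiability algorithm for sparse depth two threshold circuits, arXiv:1212.4548.

[7] R. Impagliazzo, S. Lovett, R. Paturi, S. Schneider, 0-1 integer linear programming with a linear number of constraints, arXiv:1401.5512.

[8] T. M. Chan, Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back, SoCG 2017.

[9] OpenAI, Subset Sum in time $O(2^{0.49n})$, preprint, github.com/openai/math, 2026.

[10] B. Li, L. Ye, Subset Sum via Partial Match, arXiv:2610.10446.

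[11] Deterministic Subset Sum via space-efficient Partial Match, arXiv:2612.40420.

[12] J. Nederlof, E. J. van Leeuwen, R. van der Zwaan, Reducing a target interval to a few exact queries, MFCS 2012.

[13] F. Eisenbrand, N. Hähnle, M. Niemeier, Covering cubes and the closest vector problem, SoCG 2011.

[14] J. L. Bentley, Multidimensional divide-and-conquer, *Comm. ACM* 23, 1980.

[15] T. Radzik, Newton's method for fractional combinatorial optimization, FOCS 1992.

[16] D. Lokshtanov, J. Nederlof, Saving space by algebraization, STOC 2010.

[17] P. Indyk, R. Motwani, Approximate nearest neighbors: towards removing the curse of dimensionality, STOC 1998.

[18] N. Howgrave-Graham, A. Joux, New generic algorithms for hard knapsacks, EUROCRYPT 2010.

[19] P. Austrin, P. Kaski, M. Koivisto, J. Nederlof, Dense Subset Sum may be the hardest, STACS 2016.

[20] R. J. Lipton, New directions in testing, in *Distributed Computing and Cryptography*, DIMACS, 1991.

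[21] A. Frank, É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica* 7, 1987.
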